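# On global well-posedness of affine semi-infinite set optimization problems under linear tilts

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether a random linear tilt of the objective makes a semi-infinite set optimization problem globally well-posed. We consider the upper type less order and affine objectives with compact convex values. The domain is a compact convex subset of ℝⁿ, and the constraints are continuous, convex, compactly indexed and satisfy the Slater condition. If the feasible set has dimension at most five, then for almost every tilt all weakly efficient solutions are efficient and the problem is sequentially generalized well-posed. The same holds in every dimension if the objective is single-valued or the feasible set is a polytope. In each dimension from six on, we construct a problem with polygonal values and linear constraints whose efficient set is nonclosed for every sufficiently small tilt. The five-dimensional result rests on a Sard-type theorem for pairs of convex functions on ℝ³.

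**Keywords** Semi-infinite set optimization · Efficient solution · Global well-posedness · Linear tilt · Sard's theorem

**Mathematics Subject Classification** 49J53 · 49K40 · 90C34 · 52A20

## 1 Introduction

An ill-posed scalar problem can often be repaired by a small linear term. For example, almost every linear function has a unique minimizer on a given compact subset of $\mathbb R^n$. Ioffe and Lucchetti (2005) proved much finer statements for convex programs. With several objectives a new obstruction appears, since the efficient set of a convex body need not be closed (Arrow et al. 1953). Genericity in the sense of Baire has been studied by Todorov (1996) for linear vector semi-infinite problems, and by Rocca (2021) for pointwise well-posedness of convex vector problems.

In set optimization the objective values are sets, compared by an order relation. A basic example is
$$F(x)=x_1Q_1+\dots+x_nQ_n,\qquad x\in\mathbb R^n_+,$$
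with compact convex sets $Q_j\subset\mathbb R^l$. Minimizing this map in the upper type less order is the robust counterpart, in the sense of Ehrgott et al. (2014), of a linear multiobjective problem whose $j$th column is only known to lie in $Q_j$. Adding a linear map to $F$ amounts to translating the sets $Q_j$.

Duy and Long (2023) introduced two notions of global well-posedness for set optimization problems with infinitely many constraints. The stronger one allows perturbations of both the objective and the constraints. Their sufficient conditions require a converse property of the objective. In two or more variables, affine objectives such as the one above have this property only in degenerate cases (Remark 1). This leads to the question studied here: *can the converse property be replaced by an arbitrarily small random linear tilt?*

We answer the question for affine objectives with compact convex values, under the compactness, convexity and Slater assumptions (H1) below.

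- If the feasible set has dimension at most five, almost every tilt is well-posed in both senses (Theorem 9). The values, the ordering cone and the feasible set need not be smooth or polyhedral.
- In every dimension $n\ge6$ there is a problem for which all small tilts are ill-posed in both senses (Theorem 11).

The failure needs set values and infinitely many constraints together. For a single-valued affine objective, or for a polytope as feasible set, the positive conclusion holds in all dimensions.

The closest earlier results belong to convex geometry. Ewald et al. (1970) and Zalgaller (1972) showed that few directions and subspaces are singular for a convex body, and the single-valued case of our theorem is essentially theirs. Fu et al. (2017) proved a refinement that we use. Boundary segments parallel to a fixed subspace were studied by Larman and Rogers (1971) and by Pavlica and Zajíček (2007). From the latter paper we take the passage between boundary segments and differences of convex functions. Sard's theorem holds for such differences on the plane (Pavlica and Zajíček 2006), but our five-dimensional case leads to functions of three variables. The main new tool, Theorem 7, treats this situation.

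Section 2 contains definitions and known facts. Section 3 proves the Sard-type theorem, Sect. 4 applies it to well-posedness, and Sect. 5 gives the counterexamples.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $B_r$, $\bar B_r$ for the open and closed balls of radius $r$ about the origin. Lebesgue measure, Hausdorff measure and Hausdorff distance are denoted by $\mathcal L^k$, $\mathcal H^k$ and $d_H$. "Null" and "almost every" refer to Lebesgue measure.

Let $C\subset\mathbb R^l$ and $K\subset\mathbb R^m$ be closed, convex, pointed cones with nonempty interior, and fix $e\in\operatorname{int}C$. For nonempty $Y_1,Y_2\subset\mathbb R^l$, put
$$Y_1\preceq Y_2\iff Y_1\subset Y_2-C,\qquad Y_1\prec Y_2\iff Y_1\subset Y_2-\operatorname{int}C.$$
Given $F:A\rightrightarrows\mathbb R^l$ and $f:A\times T\to\mathbb R^m$, we study
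$$\text{Minimize }F(x)\ \text{ subject to }\ x\in\Omega(f)=\{x\in A:f(x,t)\in-K\ \ \forall t\in T\}.\tag{SISP}$$
We abbreviate $\Omega=\Omega(f)$ and use the following assumptions.

- **(H1)** $A\subset\mathbb R^n$ is compact and convex, $T$ is a compact metric space, $f$ is continuous, and each $f(\cdot,t)$ is $K$-convex. There is a Slater point, that is, some $x^\circ\in A$ with $f(x^\circ,t)\in-\operatorname{int}K$ for all $t$.
- **(H2)** $F$ has nonempty compact convex values and is *affine*: $F(\theta x+(1-\theta)y)=\theta F(x)+(1-\theta)F(y)$ for $x,y\in A$ and $\theta\in[0,1]$.

For a *tilt* $L\in\mathbb R^{l\times n}$, let (SISP$_L$) be the problem with objective $F_L(x)=F(x)+Lx$. If $F$ satisfies (H2), so does $F_L$.

**Definition 1** A point $x\in\Omega$ is *efficient* if $y\in\Omega$ and $F(y)\preceq F(x)$ imply $F(x)\preceq F(y)$. It is *weakly efficient* if the same holds with $\prec$. The two solution sets are denoted by $\operatorname{Eff}(F,\Omega)$ and $\operatorname{WEff}(F,\Omega)$.

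For compact values, weak efficiency of $x$ means that no $y\in\Omega$ satisfies $F(y)\prec F(x)$, and $\operatorname{Eff}(F,\Omega)\subset\operatorname{WEff}(F,\Omega)$.

**Definition 2** (Duy and Long 2023) Let $(f_k,F_k)$ be arbitrary data, with nonempty values $F_k(x)$, such that
$$\sup_{A\times T}|f_k-f|+\sup_{x\in A}d_H(F_k(x),F(x))\to0.$$
A sequence $x_k\in\Omega(f_k)$ is *approximately minimizing* if $F_k(x_k)\preceq F_k(y_k)+\varepsilon_ke$ for some $y_k\in\operatorname{Eff}(F_k,\Omega(f_k))$ and $0\le\varepsilon_k\to0$.

The problem is *sequentially generalized well-posed* if, for all such data, every approximately minimizing sequence has a cluster point in $\operatorname{Eff}(F,\Omega)$. It is *generalized well-posed* if this holds for the constant data $(f_k,F_k)=(f,F)$.

Let $C^*$ be the dual cone of $C$ and $\Lambda=\{\lambda\in C^*:\langle\lambda,e\rangle=1\}$, a compact convex set. Under (H2), the support function $\sigma(x,\lambda)=\max_{z\in F(x)}\langle\lambda,z\rangle$ is affine in $x$, so
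$$\sigma(y,\lambda)-\sigma(x,\lambda)=\langle s(\lambda),y-x\rangle,$$
where we take $s(\lambda)$ parallel to the affine hull of $A$. The coordinates of $s$ are linear combinations of finitely many support functions. Hence $s$ is Lipschitz and $F$ is $d_H$-continuous. Put
$$q_L(\lambda)=s(\lambda)+L^\top\lambda,\qquad S_L=\operatorname{conv}q_L(\Lambda).$$

**Lemma 1** *Under (H2), $F_L(y)\preceq F_L(x)$ if and only if $\max_{q\in S_L}\langle q,y-x\rangle\le0$. Moreover, $F_L(y)\prec F_L(x)$ if and only if this maximum is negative, and in that case $F_L(y)+\rho e\preceq F_L(x)$ for some $\rho>0$.*

*Proof* The set $F_L(x)-C$ is closed and convex. By separation, for each $\rho\in\mathbb R$ it contains $F_L(y)+\rho e$ exactly when the maximum is at most $-\rho$. This gives everything except that $F_L(y)\prec F_L(x)$ forces a negative maximum. That holds because the support function of $F_L(y)$ is attained and each $\lambda\in\Lambda$ is positive on $\operatorname{int}C$. □

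The coincidence of the two solution sets is a familiar route to well-posedness; see Han and Huang (2017). We need the following version.

**Proposition 2** *Assume (H1) and (H2).*

*(a) If $\operatorname{Eff}(F,\Omega)=\operatorname{WEff}(F,\Omega)$, then (SISP) is sequentially generalized well-posed.*

*(b) If $\operatorname{Eff}(F,\Omega)$ is not closed, then (SISP) is not generalized well-posed.*

*Proof* (a) Let $x_k,y_k$ be as in Definition 2. Passing to a subsequence, $x_k\to x$. Then $f_k(x_k,t)\to f(x,t)$ for each $t$, so $x\in\Omega$.

Suppose that $F(y)\prec F(x)$ for some $y\in\Omega$. After moving $y$ slightly towards $x^\circ$, we may assume that $f(y,T)$ is a compact subset of $-\operatorname{int}K$. Thus $y\in\Omega(f_k)$ for large $k$. By Lemma 1, $F(y)+3\rho e\preceq F(x)$ for some $\rho>0$. Since $\frac\rho2e-C$ is a neighborhood of $0$, for large $k$ we get
$$F_k(y)+2\rho e\preceq F_k(x_k)\preceq F_k(y_k)+\rho e.$$
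Efficiency of $y_k$ gives $F_k(y_k)\preceq F_k(y)$. Hence $F_k(y)+\rho e\preceq F_k(y)$, which is impossible for a nonempty bounded set. So $x$ is weakly efficient, and therefore efficient.

(b) A sequence of efficient points is approximately minimizing for the constant data. □

We collect three known results.

**Lemma 3**

*(a) (Federer 1969, 3.2.15) If $\psi:\mathbb R^3\to\mathbb R$ is Lipschitz, then almost every level set of $\psi$ is countably $\mathcal H^2$-rectifiable. That is, it is covered by an $\mathcal H^2$-null set and countably many Lipschitz images of $\mathbb R^2$.*

*(b) (Zajíček 1979) The nondifferentiability points of a convex function on an open convex subset of $\mathbb R^3$ are covered by countably many surfaces. In suitable orthonormal coordinates, each has the form $\{(c_1(\eta)-c_2(\eta),\eta):\eta\in\mathbb R^2\}$ with convex $c_1,c_2:\mathbb R^2\to\mathbb R$.*

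*(c) (Fu et al. 2017, Theorem A) Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a convex body. Let $\mathcal T_\Omega$ be the set of pairs of unit vectors $(d,w)$ such that the supporting hyperplane with outer normal $w$ contains a nondegenerate segment of $\Omega$ of direction $d$. Then $\mathcal T_\Omega$ has $\sigma$-finite $(n-2)$-dimensional Minkowski content, and hence Hausdorff dimension at most $n-2$.*

The next lemma is a form of the planar case of the theorem of Bates (1993). We include a short proof.

**Lemma 4** *Let $Y\subset\mathbb R^k$ be countably $\mathcal H^2$-rectifiable, and let $b:Y\to\mathbb R$ satisfy $|b(y)-b(y')|\le M|y-y'|^2$. Then $b(Y)$ is null.*

*Proof* The map $b$ sends $\mathcal H^2$-null sets to null sets. Composing with Lipschitz maps and extending by continuity, we may therefore assume that $Y$ is a compact subset of $\mathbb R^2$.

Consider the closed squares $Q$ of a grid of side $r$ that meet $Y$, and divide each into $N^2$ equal subsquares. If all subsquares of $Q$ meet $Y$, then any two points of $Y\cap Q$ are joined by a chain in $Y$ with at most $2N$ steps of length at most $\sqrt5\,r/N$. The oscillation of $b$ on $Y\cap Q$ is then at most $10Mr^2/N$. Otherwise it is at most $2Mr^2\le2MN^2\mathcal L^2(Q\setminus Y)$.

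With $Y_r=Y+B_{2r}$, it follows that
$$\mathcal L^1(b(Y))\le\frac{10M}{N}\mathcal L^2(Y_r)+2MN^2\mathcal L^2(Y_r\setminus Y).$$
Let $r\to0$ and then $N\to\infty$. □

## 3 A Sard-type theorem

Let $h_0,h_1$ be convex functions on an open convex subset of $\mathbb R^3$. A *tuple* is an element $(u,p^0,p^1,a,b)$ with $p^j\in\partial h_j(u)$ and $a,b\in\mathbb R$. We put
$$p=p^1-p^0,\qquad\xi=p^0+p^1,\qquad\pi(u,p^0,p^1,a,b)=(a,b).$$
When two tuples are compared, the second carries a tilde. We write $\Delta u=\tilde u-u$, and similarly for other quantities, and set $D=\langle\Delta u,\Delta\xi\rangle$. Monotonicity gives $D\ge0$, and so, as in Minty (1962),
$$|\Delta\xi|\le|\Delta(u+\xi)|,\qquad4D\le|\Delta(u+\xi)|^2.\tag{1}$$

**Definition 3** Let $M>0$ and let $P$ be a $3\times3$ matrix. A compact set $Z$ of tuples is *$(M,P)$-admissible* if any two of its elements satisfy
$$|\Delta a|\le M(|P\Delta p|+D),\tag{2}$$
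$$|\Delta b|\le MD\quad\text{whenever }\Delta a=0.\tag{3}$$

Our aim is to show that $\pi(Z)$ has area zero. If $p$ were a Lipschitz function of $u+\xi$, this would follow from Lemmas 3(a) and 4. In general it is not. We will show that it nearly is on most members of a suitable family of thin ellipsoids.

The ellipsoids come from the regions of Macbeath (1952). The following lemma is a version for functions of the cap covering method of Ewald et al. (1970).

**Lemma 5** *Let $g:\mathbb R^3\to\mathbb R$ be convex, Lipschitz, and strongly convex on bounded sets, and let $Q\subset\mathbb R^3$ be compact. There is a constant $c$ such that, for all small $\varepsilon>0$, there are finitely many points $u_i\in Q$ and invertible matrices $R_i$ with the following properties.*

*(a) $\|R_i\|\le c\sqrt\varepsilon$, and $g(u_i+R_ix)+g(u_i-R_ix)-2g(u_i)\le\varepsilon$ for $|x|\le1$.*

*(b) The sets $u_i+R_i\bar B_{1/16}$ cover $Q$, and no point lies in more than $c$ of the sets $U_i=u_i+R_iB_{1/8}$.*

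*(c) $\sum_i\varepsilon^3/|\det R_i|\le c$.*

*Proof* *Step 1. The covering.* Put
$$E(u)=\{w:g(u+w)+g(u-w)-2g(u)\le\varepsilon\}.$$
For $u$ in a bounded set and small $\varepsilon$, this is a symmetric convex body lying between $B_{\varepsilon/c}$ and $B_{c\sqrt\varepsilon}$.

After subtracting an affine function that supports $g$ at $u$, we have $0\le g\le\varepsilon$ on $u+E(u)$. Let $v\in u+\frac12E(u)$ and $w\in\frac12E(u)$. The second difference of $g$ at $v$ with step $w$ is at most $2\varepsilon$, so $w/2\in E(v)$ by convexity. Thus $E(u)\subset4E(v)$. Applying this twice, the second time with $u$ and $v$ interchanged, gives
$$v\in u+\tfrac18E(u)\ \Longrightarrow\ \tfrac14E(u)\subset E(v)\subset4E(u).\tag{4}$$

Let $\theta=1/600$. Choose a maximal family of points $u_i\in Q$ such that the sets $u_i+\theta E_i$, where $E_i=E(u_i)$, are disjoint. This family is finite. By John's theorem there are $R_i$ with $R_i\bar B_1\subset E_i\subset R_i\bar B_{\sqrt3}$, which gives (a).

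For $u\in Q$, the set $u+\theta E(u)$ meets some $u_i+\theta E_i$. By (4), $E(u)\subset16E_i$, so
$$u\in u_i+17\theta E_i\subset u_i+R_i\bar B_{1/16}.$$
If $v\in U_i$, then by (4) the set $u_i+\theta E_i$ lies in $v+E(v)$ and occupies at least the fraction $(\theta/4)^3$ of its volume. Since these sets are disjoint, (b) follows.

*Step 2. Dual ellipsoids.* Fix $i$, take $\xi_i\in\partial g(u_i)$, and put
$$\hat g(x)=\varepsilon^{-1}\big[g(u_i+R_ix)-g(u_i)-\langle\xi_i,R_ix\rangle\big].$$
Then $\hat g\ge0=\hat g(0)$ and $\hat g\le1$ on $\bar B_1$. Its convex conjugate satisfies $\hat g^*\ge0=\hat g^*(0)$.

For a unit vector $v$ we have $2R_iv\notin E_i$. So $\hat g(2v)\ge\frac12$, possibly after replacing $v$ by $-v$. Consequently $t/4\le\hat g(tv)+1$ for all real $t$. By the Hahn–Banach theorem, some $\zeta$ satisfies $\hat g^*(\zeta)\le1$ and $\langle\zeta,v\rangle=\frac14$.

The compact convex set $\{\hat g^*\le1\}$ thus has width at least $\frac14$ in every direction. By John's theorem it contains a ball of radius $\frac1{24}$. Let $\hat V$ be the concentric ball of radius $\frac1{48}$, and put $V_i=\xi_i+\varepsilon R_i^{-\top}\hat V$.

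*Step 3. Their overlap.* Let $\gamma(u,\xi)=g(u)+g^*(\xi)-\langle u,\xi\rangle$. A substitution gives
$$\gamma(u_i+R_ix,\ \xi_i+\varepsilon R_i^{-\top}\zeta)=\varepsilon\big[\hat g(x)+\hat g^*(\zeta)-\langle x,\zeta\rangle\big].$$
Let $\zeta\in\hat V$. The bracket is at least $|x|/48-1$, because $\hat g^*\le1$ on $\zeta+\bar B_{1/48}$. For $|x|\le1$ it is at most $4$, because $-\langle x,\zeta\rangle\le\hat g(-x)+1$.

Hence, if $\xi\in V_i$, the set $\Sigma_\xi=\{u:\gamma(u,\xi)\le4\varepsilon\}$ satisfies
$$u_i+R_i\bar B_1\subset\Sigma_\xi\subset u_i+R_i\bar B_{240}.$$
The sets $u_i+R_i\bar B_\theta$ are disjoint, so $\xi$ lies in at most $(240/\theta)^3$ of the $V_i$. All $V_i$ lie in the bounded set $\operatorname{dom}g^*$. The volume of $V_i$ is a fixed multiple of $\varepsilon^3/|\det R_i|$, and (c) follows. □

The next lemma treats one ellipsoid, rescaled to a ball. Recall that gradients of convex functions have locally bounded variation.

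**Lemma 6** *Fix $M>0$. For all $\kappa>0$ and $\tau\ge0$ there is $N(\kappa,\tau)>0$ with the following property. Let $h_0,h_1:B_1\to[0,1]$ be convex, and let $P,\Theta$ be matrices with $\|P\|\le1$ and $\|\Theta\|\le\tau$. Let $Z$ be $(M,P)$-admissible, with $|u|\le\frac1{16}$ on $Z$. Then*
$$\mathcal L^2(\pi(Z))\le\kappa+N(\kappa,\tau)\,\beta,$$
*where $\beta$ is the total variation on $B_{1/8}$ of the map*
$$\Phi=P\nabla(h_1-h_0)-\Theta P\nabla(h_0+h_1).$$

*Proof* Subgradients of $h_j$ on $B_{1/8}$ have norm at most $2$. By (2) and (3), the range of $a$ and each fiber $\{b:(a,b)\in\pi(Z)\}$ have diameters bounded in terms of $M$. So $\mathcal L^2(\pi(Z))$ is uniformly bounded.

If the lemma fails, there is therefore a sequence of data with $\beta_k\to0$ and $\mathcal L^2(\pi(Z_k))>\kappa$. Translating in $a$, we may assume that $a$ is uniformly bounded on the sets $Z_k$.

*Step 1. The limit.* Let $X_k$ be obtained from $Z_k$ by deleting the coordinate $b$. Along a subsequence, the convex functions converge locally uniformly, the matrices converge, and $X_k\to X$ in the Hausdorff distance. We denote the limits by $h_j,P,\Theta$. The relations $p^j\in\partial h_j(u)$ and (2) hold on $X$.

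The maps $\Phi_k$ converge to $\Phi$ boundedly and almost everywhere on $B_{1/8}$. Since $\beta_k\to0$, the map $\Phi$ equals a constant almost everywhere on this ball.

Call an element of $X$ *regular* if $h_0+h_1$ is differentiable at $u$. Both subdifferentials are then singletons and continuous at $u$, so $Pp-\Theta P\xi$ equals that constant. For two regular elements, (1), (2) and $|\Delta u|\le1$ give
$$|\Delta a|\le M(\tau+1)|\Delta(u+\xi)|.$$
Thus $a=\psi(u+\xi)$ on the regular elements, for some Lipschitz $\psi:\mathbb R^3\to\mathbb R$.

*Step 2. Almost every fiber shrinks.* Fix $\bar a$ such that $\psi^{-1}(\bar a)$ is countably $\mathcal H^2$-rectifiable. We claim that the measure of the fiber of $\pi(Z_k)$ over $\bar a$ tends to zero.

Otherwise these measures are bounded below by a positive number along a subsequence. Translate each set $Z_k\cap\{a=\bar a\}$ in $b$ so that the sets stay bounded. A further subsequence converges to a compact set $Y$ of tuples. The set $Y$ lies over $X\cap\{a=\bar a\}$ and satisfies $|\Delta b|\le MD$. Its $b$-values have positive measure, because Lebesgue measure is upper semicontinuous under Hausdorff convergence of compact sets.

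On the regular elements of $Y$, (1) shows that $b$ is a function of $u+\xi\in\psi^{-1}(\bar a)$ to which Lemma 4 applies. Their $b$-values form a null set.

By Lemma 3(b), it remains to treat the elements with $u=(c_1(\eta)-c_2(\eta),\eta)$, for one fixed pair of convex functions $c_1,c_2$. Write $\xi=(\xi_1,\xi')$, so that $|\xi_1|\le4$. Choose $\gamma_j\in\partial c_j(\eta)$ and put
$$\zeta=\xi'+(4+\xi_1)\gamma_1+(4-\xi_1)\gamma_2\in\mathbb R^2.$$
The subgradient inequalities give
$$\langle\zeta,\tilde\eta-\eta\rangle\le\langle\xi,\tilde u-u\rangle+4\big[(c_1+c_2)(\tilde\eta)-(c_1+c_2)(\eta)\big].$$
Adding the same inequality with the two tuples interchanged, we obtain
$$D\le\langle\Delta\zeta,\Delta\eta\rangle\le\tfrac14|\Delta(\zeta+\eta)|^2.$$
So Lemma 4 applies to $b$ as a function of $\zeta+\eta\in\mathbb R^2$. All $b$-values of $Y$ therefore form a null set. This contradiction proves the claim.

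By Lemma 3(a), the claim holds for almost every $\bar a$. Dominated convergence gives $\mathcal L^2(\pi(Z_k))\to0$, contrary to the choice of $Z_k$. □

**Theorem 7** *Let $h_0,h_1:\mathbb R^3\to\mathbb R$ be convex and Lipschitz, and let $Z$ be $(M,I)$-admissible, where $I$ is the identity matrix. Then $\mathcal L^2(\pi(Z))=0$.*

*Proof* Add $\sqrt{1+|u|^2}$ to both functions and its gradient to both $p^j$. This leaves $p$ unchanged and does not decrease $D$. We may thus apply Lemma 5 to $g=h_0+h_1$ and to the set $Q$ of $u$-coordinates of $Z$. Below, $c$ denotes constants that depend only on $g$ and $Q$.

*Step 1. Comparing the Hessians.* Let $\nu$ be the distributional Laplacian of $g$, a locally finite measure. The distributional Hessians of $g$ and $h_1-h_0$ have the form $G\nu$ and $H\nu$, where $G,H$ are symmetric Borel matrix fields with
$$-G\le H\le G,\qquad\operatorname{tr}G=1.$$
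Let $G^+$ be the pseudoinverse of $G$, and put $\Theta=HG^+$. The inequalities above give $\ker G\subset\ker H$ and $\|(G^+)^{1/2}H(G^+)^{1/2}\|\le1$. Hence
$$H=\Theta G,\qquad\|\Theta G^{1/2}\|\le1.\tag{5}$$
The field $\Theta$ is Borel, but it may be unbounded.

*Step 2. One ellipsoid.* Let $Z_i$ consist of the tuples of $Z$ with $u\in u_i+R_i\bar B_{1/16}$. Put
$$\ell_i=\varepsilon\|R_i^{-1}\|,\qquad P_i=\frac{R_i^{-\top}}{\|R_i^{-1}\|},\qquad v_i=\frac{\varepsilon^3}{|\det R_i|}.$$
Since $\|R_i^{-1}\|\le\|R_i\|^2/|\det R_i|$, Lemma 5 gives
$$\varepsilon\ell_i\le cv_i,\qquad\sum_iv_i\le c.\tag{6}$$

Choose $p_i^j\in\partial h_j(u_i)$ and define
$$\hat h_j(x)=\varepsilon^{-1}\big[h_j(u_i+R_ix)-h_j(u_i)-\langle p^j_i,R_ix\rangle\big].$$
By Lemma 5(a), $0\le\hat h_j\le1$ on $B_1$. Transform the tuples of $Z_i$ by
$$\hat u=R_i^{-1}(u-u_i),\quad\hat p^j=\varepsilon^{-1}R_i^\top(p^j-p_i^j),\quad\hat a=a/\ell_i,\quad\hat b=b/\varepsilon.$$
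Then $\Delta p=\ell_iP_i\Delta\hat p$ and $D=\varepsilon\hat D$. For small $\varepsilon$ we have $\varepsilon\le\ell_i$, so the transformed set is $(M,P_i)$-admissible.

Let $\Theta_i$ be a constant matrix with $\|\Theta_i\|\le\tau_i$, to be chosen below. Up to an additive constant, the map $\Phi$ of Lemma 6 is
$$x\mapsto\ell_i^{-1}\big(\nabla(h_1-h_0)-\Theta_i\nabla g\big)(u_i+R_ix).$$
Put $\omega_i=\int_{U_i}\|(\Theta-\Theta_i)G^{1/2}\|^2\,d\nu$. By (5) and the Cauchy–Schwarz inequality, the variation of this map is
$$\beta_i=\frac1{\ell_i|\det R_i|}\int_{U_i}|(\Theta-\Theta_i)GR_i|\,d\nu\le\frac{\sqrt{\omega_i}}{\ell_i|\det R_i|}\Big(\int_{U_i}\operatorname{tr}(R_i^\top GR_i)\,d\nu\Big)^{1/2}.$$
The last integral is $\varepsilon|\det R_i|$ times the mass of the Laplacian of $\hat h_0+\hat h_1$ on $B_{1/8}$. That mass is bounded by an absolute constant, since $0\le\hat h_j\le1$ on $B_1$. Thus $\varepsilon\ell_i\beta_i\le c\sqrt{v_i\omega_i}$. For every $\kappa>0$, Lemma 6 and (6) now give
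$$\mathcal L^2(\pi(Z_i))\le c\kappa v_i+cN(\kappa,\tau_i)\sqrt{v_i\omega_i}.\tag{7}$$

*Step 3. Summation.* Fix $\kappa>0$ and a bounded open neighborhood $U$ of $Q$. For small $\varepsilon$ it contains all $U_i$. By Lusin's theorem there is a compact set $\Gamma\subset U$ such that $\Theta|_\Gamma$ is continuous and
$$\nu(U\setminus\Gamma)\le\big(\kappa/N(\kappa,0)\big)^2.$$
Let $\tau$ bound $\|\Theta\|$ on $\Gamma$. Neither $\Gamma$ nor $\tau$ depends on $\varepsilon$.

If $U_i$ misses $\Gamma$, take $\Theta_i=0$ and $\tau_i=0$. By (5) and Lemma 5(b), the sum of $\omega_i$ over these indices is at most $c\,\nu(U\setminus\Gamma)$.

If $U_i$ meets $\Gamma$, let $\Theta_i$ be a value of $\Theta$ on $U_i\cap\Gamma$, and take $\tau_i=\tau$. The diameters of the $U_i$ are at most $c\sqrt\varepsilon$. Hence the integrand of $\omega_i$ tends to zero on $U_i\cap\Gamma$, uniformly in $i$, as $\varepsilon\to0$. Elsewhere it is at most $(1+\tau)^2$, by (5). The sum of $\omega_i$ over these indices is therefore at most
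$$o(1)+c(1+\tau)^2\,\nu\big((\Gamma+\bar B_{c\sqrt\varepsilon})\setminus\Gamma\big),$$
which tends to zero.

Sum (7) over each of the two groups, using (6) and the Cauchy–Schwarz inequality. Letting $\varepsilon\to0$ gives $\mathcal L^2(\pi(Z))\le c\kappa$. Since $\kappa$ is arbitrary, the theorem follows. □

## 4 Well-posedness of (SISP) under almost every tilt

We first describe how a weakly efficient point can fail to be efficient.

**Definition 4** A *witness* for $L$ is a triple $(x,y,q)\in\Omega\times\Omega\times S_L$ with $d=y-x\ne0$ such that both $x$ and $y$ minimize $\langle q,\cdot\rangle$ on $\Omega$, and
$$\langle q',d\rangle\le0\quad\text{for all }q'\in S_L.\tag{8}$$
A vector $\lambda\in\Lambda$ is *active* for the witness if $\langle q_L(\lambda),d\rangle=0$.

**Lemma 8** *Assume (H1) and (H2). If $x\in\operatorname{WEff}(F_L,\Omega)$, $y\in\Omega\setminus\{x\}$ and $F_L(y)\preceq F_L(x)$, then $L$ has a witness.*

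*Proof* Lemma 1 gives (8), and also $\min_{z\in\Omega}\max_{q\in S_L}\langle q,z-x\rangle\ge0$. By the minimax theorem, $x$ minimizes $\langle q,\cdot\rangle$ on $\Omega$ for some $q\in S_L$. By (8), so does $y$. □

**Theorem 9** *Assume (H1), (H2), and at least one of the following:*

*(i) $\dim\Omega\le5$;*

*(ii) $F$ is single-valued;*

*(iii) $\Omega$ is a polytope.*

*Then, for almost every $L\in\mathbb R^{l\times n}$, we have $\operatorname{Eff}(F_L,\Omega)=\operatorname{WEff}(F_L,\Omega)$, and (SISP$_L$) is sequentially generalized well-posed.*

*Proof* By Lemma 8 and Proposition 2, it suffices to show that the tilts with a witness form a null set. This property of $L$ depends only on its restriction to the subspace parallel to $\Omega$. We may therefore assume that $n=\dim\Omega\ge1$.

After a linear change of coordinates in $\mathbb R^l$, we have $e=(1,0,\dots,0)$, so each $\lambda\in\Lambda$ has the form $(1,\mu)$. Let $r$ be the first row of $L$, and let $R$ consist of the other rows. Then
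$$q_L(\lambda)=s(\lambda)+r+R^\top\mu.$$

For a witness, $\langle q,d\rangle=0$. By (8), $q$ is a convex combination of vectors $q_L(\lambda)$ with $\lambda$ active. So at least one of three cases occurs:

1. $q=0$;
2. $q\ne0$, and $q=q_L(\lambda)$ for an active $\lambda$;
3. $q\ne0$, and two different vectors of $\Lambda$ are active.

In the last two cases $n\ge2$. The sets of tilts considered below are $\sigma$-compact, so Fubini's theorem applies to them.

*Step 1. The first case, and polytopes.* Fix a nonzero subspace $V\subset\mathbb R^n$, and consider witnesses with $d\in V$ and $q\perp V$. By (8), the origin is a boundary point, relative to $V$, of the orthogonal projection of $S_L$ onto $V$.

For fixed $R$, changing $r$ translates $S_L$. The boundary of a convex set is null, so these tilts form a null set. The choice $V=\mathbb R^n$ settles the first case.

If $\Omega$ is a polytope, every witness is of this kind, with $V$ parallel to the face on which $\langle q,\cdot\rangle$ is minimal. There are finitely many faces, so the theorem holds under (iii).

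*Step 2. The second case.* Put $\hat d=d/|d|$. Dividing the witnesses into $n$ classes and permuting coordinates, we may assume $|\hat d_1|\ge1/n$. Fix all columns of $R$ except the first, which we call $a\in\mathbb R^{l-1}$. Put $w=R\hat d$ and $\zeta=\mu+w$.

The active vector $\lambda=(1,\mu)$ maximizes $\langle s(\lambda),\hat d\rangle+\langle\mu,w\rangle$ on $\Lambda$. Comparing two tilts and their witnesses gives
$$\langle\Delta\mu,\Delta w\rangle\ge-\langle\Delta s,\Delta\hat d\rangle\ge-\operatorname{Lip}(s)\,|\Delta\mu|\,|\Delta\hat d|.$$
It follows that $|\Delta\mu|\le|\Delta\zeta|+\operatorname{Lip}(s)|\Delta\hat d|$. Thus $\mu$ and $w$ are Lipschitz functions of $(\hat d,\zeta)$.

The equation $w=R\hat d$ then determines $a$, and $r=q-s(\lambda)-R^\top\mu$. So $(r,a)$ is a function, Lipschitz on bounded sets, of
$$\big((\hat d,-q/|q|),\ |q|,\ \zeta\big)\in\mathcal T_\Omega\times\mathbb R\times\mathbb R^{l-1}.$$
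By Lemma 3(c), this product has Hausdorff dimension at most $n+l-2$. Since $(r,a)\in\mathbb R^{n+l-1}$, the tilts in question form a null set.

If $F$ is single-valued, then $s$ is linear and $S_L=q_L(\Lambda)$. Every witness then falls under the first or second case, so the theorem holds under (ii).

*Step 3. The third case, for $n\le5$.* Since $q\ne0$ is orthogonal to $d\ne0$, a signed permutation of coordinates gives $d_1>0$ and $q_2>0$. The two active vectors differ in some coordinate $k\ge2$. By a countable decomposition, it suffices to consider witnesses with active vectors $\lambda^\pm$ such that
$$x_1\le\alpha_0<\alpha_1\le y_1,\qquad\lambda_k^-\le\rho_0<\rho_1\le\lambda_k^+,\qquad q_2\ge1/N,\qquad\|L\|\le N.$$
Here $k$, the integer $N$ and the rationals $\alpha_j,\rho_j$ are fixed. These configurations form a compact set.

Fix all entries of $L$ except $b=L_{11}$ and $a=L_{k1}$. We will apply Theorem 7 to the resulting pairs $(a,b)$.

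Write points of $\mathbb R^n$ as $z=(z_1,z_2,z')$, and write $q=(q_1,q_2,q_2u)$ with $u\in\mathbb R^{n-2}$. Define convex Lipschitz functions
$$h_j(u)=\max\{-z_2-\langle u,z'\rangle:z\in\Omega,\ z_1=\alpha_j\},\qquad j=0,1.$$
The point $z^j$ of $[x,y]$ with first coordinate $\alpha_j$ attains this maximum. Hence
$$z^j=\big(\alpha_j,\ \langle u,p^j\rangle-h_j(u),\ -p^j\big)\qquad\text{with }p^j\in\partial h_j(u).$$
This defines a compact set $Z$ of tuples $(u,p^0,p^1,a,b)$. If $n<5$, we append zeros to $u$ and $p^j$, and regard $h_j$ as a function on $\mathbb R^3$ that does not depend on the added variables.

Put $\delta=z^1-z^0$. This is a positive multiple of $d$, with first coordinate $\alpha=\alpha_1-\alpha_0$. For two configurations, set
$$\beta_j=h_j(u)-h_j(\tilde u)+\langle\tilde p^j,\Delta u\rangle.$$
Then $0\le\beta_j\le\langle\Delta u,\Delta p^j\rangle\le D$, and
$$\Delta\delta=\big(0,\ \langle u,\Delta p\rangle+\beta_1-\beta_0,\ -\Delta p\big).$$
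Recall that $\langle q,\delta\rangle=0$. With constants $c$ that do not depend on the two configurations, we get
$$|\Delta\delta|\le c(|\Delta p|+D),\qquad\langle q,\tilde\delta\rangle=q_2(\beta_1-\beta_0)\ge-cD.\tag{9}$$
Moreover,
$$q_{\tilde L}(\lambda)=q_L(\lambda)+(\Delta b+\lambda_k\Delta a,0,\dots,0).\tag{10}$$

To verify (2), we may assume by symmetry that $\Delta a\ge0$. Apply (8) for $\tilde L$ to $q_{\tilde L}(\lambda^+)$, and (8) for $L$ to $q_L(\tilde\lambda^-)$. Since $\lambda^+$ and $\tilde\lambda^-$ are active for their own witnesses, (10) gives
$$\alpha(\Delta b+\lambda_k^+\Delta a)\le c|\Delta\delta|,\qquad-\alpha(\Delta b+\tilde\lambda_k^-\Delta a)\le c|\Delta\delta|.$$
Adding these yields $\alpha(\rho_1-\rho_0)\Delta a\le2c|\Delta\delta|$. Together with (9), this is (2) with $P=I$.

To verify (3), let $\Delta a=0$. By (10), $q+(\Delta b,0,\dots,0)\in S_{\tilde L}$. So (8) and (9) give
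$$\alpha\Delta b\le-\langle q,\tilde\delta\rangle\le cD.$$
Interchanging the two configurations gives (3).

Thus $Z$ is $(M,I)$-admissible for some $M$. By Theorem 7, the pairs $(a,b)$ form a null set. Fubini's theorem completes the proof under (i). □

**Remark 1** The converse property in Duy and Long (2023) says that, if $\hat x\ne\bar x$ and $F(\hat x)\preceq F(\bar x)$, then $F(\hat x)\preceq F(x)$ for all $x$ near $\bar x$. Let $F$ satisfy (H2), let $n\ge2$, and let $A$ have interior points. By Lemma 1, $F(y)\preceq F(x)$ means that $y-x$ lies in a fixed closed convex cone.

Unless this cone is $\{0\}$ or $\mathbb R^n$, it has arbitrarily short nonzero boundary vectors $d$. The property then fails for $\bar x\in\operatorname{int}A$ and $\hat x=\bar x+d$. So Theorems 4 and 8 of that paper cover such an objective only if no two distinct points are comparable or all points are equivalent. Theorem 9 has no such restriction, but it excludes a null set of tilts.

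## 5 Ill-posedness of (SISP) in six variables

We now show that the bound in Theorem 9(i) is sharp. We need a function with an interval of critical values. Such functions go back to Whitney (1935), and the use of sums of Cantor sets follows Grinberg (1985).

**Lemma 10** *There is a $C^1$ function $\varphi:\mathbb R^3\to\mathbb R$ that is strictly increasing in each variable and has a $\frac14$-Lipschitz gradient, and whose values at its critical points in $[0,1]^3$ cover a neighborhood of $0$.*

*Proof* Let $\Gamma$ be the Cantor set obtained from $[0,1]$ by repeatedly deleting open middle fifths. The gaps of stage $k\ge1$ have length $\ell_k=\frac15(\frac25)^{k-1}$. On these gaps put
$$\chi=\tfrac{24}7\,8^{-k}\ell_k^{-2}\operatorname{dist}(\cdot,\Gamma),$$
and elsewhere put $\chi=\operatorname{dist}(\cdot,\Gamma)$. Since $(\frac25)^2>\frac18$, the function $\chi$ is Lipschitz. Its primitive $\varphi_0(t)=\int_0^t\chi$ is strictly increasing, and its critical set is $\Gamma$.

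The integral of $\chi$ is $\frac678^{-k}$ over a gap of stage $k$, and $\frac178^{-k}$ over an interval that remains after stage $k$. So $\varphi_0(\Gamma)$ consists of all sums $\sum_k\epsilon_k8^{-k}$ with $\epsilon_k\in\{0,1\}$.

By expansion in base $8$, the function $\varphi_0(v_1)+2\varphi_0(v_2)+4\varphi_0(v_3)-\frac12$ maps $\Gamma^3$ onto $[-\frac12,\frac12]$. A small positive multiple of it has all the required properties. □

**Theorem 11** *Let $n\ge6$, $l\ge2$, $C=\mathbb R^l_+$ and $K=\mathbb R_+$. There is a problem satisfying (H1) and (H2), with each $f(\cdot,t)$ affine and each $F(x)$ a possibly degenerate polygon, such that $\operatorname{Eff}(F_L,\Omega)$ is nonclosed for every $L$ in a neighborhood of $0$. For these $L$, (SISP$_L$) is neither generalized well-posed nor sequentially generalized well-posed.*

*Proof* The last assertion follows from Proposition 2(b). We begin with $n=6$ and $l=2$.

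*Step 1. The objective.* Let $Q_j$ be the segment from $(0,0)$ to $(-j/5,1-j/5)$, and put
$$F(x)=(x_1,x_2)+\sum_{j=1}^4x_{j+2}Q_j,\qquad x\in\mathbb R^6_+.$$
For $\mu\in[0,1]$, the support function of $F_L(x)$ at $(1-\mu,\mu)$ is
$$(1-\mu)x_1+\mu x_2+\sum_{j=1}^4x_{j+2}(\mu-j/5)_++\langle(1-\mu,\mu),Lx\rangle.$$
Let $c_i^L(x)$ be its value at $\mu=i/5$, for $i=0,\dots,5$. Each $c_i^L$ is a linear functional of $x$. The support function is affine in $\mu$ between consecutive points $i/5$, so
$$F_L(y)\preceq F_L(x)\iff c_i^L(y-x)\le0\quad(i=0,\dots,5).\tag{11}$$

Introduce the functionals
$$r^L=\tfrac15\sum_{i=0}^4c_i^L,\qquad v^L_j=\tfrac1{25}(c^L_{j-1}-2c_j^L+c^L_{j+1})\quad(j=1,2,3),$$
$$z^L=c_5^L,\qquad w^L=\tfrac1{25}(c_4^L-c_0^L).$$
The passage from $c_0^L,\dots,c_4^L$ to $r^L,v^L,w^L$ is invertible. We omit the superscript when $L=0$. The six functionals $c_i$ are linearly independent, so $(r,v,z,w)$ is a linear coordinate system on $\mathbb R^6$. The tilt contributes a term that is affine in $\mu$, and hence $v^L=v$ for all $L$.

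For $|\tau|\le1$ and $\eta'\in[-1,1]^3$, consider the functional
$$r^L+\tau w^L+\langle\eta',v\rangle+\zeta z^L.\tag{12}$$
It is a combination of the $c_i^L$, with weights at least $\frac1{25}$ for $i\le4$ and weight $\zeta$ for $i=5$.

For $(L,\zeta)$ near $0$, there is a unique $\tau$ for which the $w$-coefficient of (12) vanishes, and this $\tau$ is near $0$. Dividing by the $r$-coefficient, which is near $1$, we reach the following conclusion. There is a continuous function $\gamma(L,\zeta)$, defined near $0$ and with $\gamma(0,0)=0$, such that for every $\eta\in[-\frac34,\frac34]^3$ the functional
$$\ell_{\eta,\zeta}=r+\langle\eta,v\rangle+\gamma(L,\zeta)z$$
is a positive multiple of a functional (12).

*Step 2. The constraints.* With $\varphi$ from Lemma 10, put
$$\psi_j(v)=\tfrac14|v|^2+j\varphi(v),\qquad j=0,1.$$
Both functions are strictly convex. Let $\Pi=[-1,2]^3$, and let $\bar r$ exceed both functions on $\Pi$. In the coordinates $(r,v,z,w)$, define
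$$\Omega_j=\{(r,v,j,w):v\in\Pi,\ \psi_j(v)\le r\le\bar r,\ |w|\le1\},\qquad\Omega=\operatorname{conv}(\Omega_0\cup\Omega_1).$$
This way of building a convex body from a difference of convex functions follows Pavlica and Zajíček (2007).

The body $\Omega$ is compact and has interior points. Translate it into a cube $A\subset\mathbb R^6_+$. Let $T$ be the unit sphere, and put
$$f(x,t)=\langle t,x\rangle-\max_{y\in\Omega}\langle t,y\rangle.$$
Then $\Omega(f)=\Omega$, and (H1) and (H2) hold. By (11), the translation does not affect comparisons, so we ignore it below.

*Step 3. A nonefficient point.* Let $L$ be small. By Lemma 10, there is $v^*\in[0,1]^3$ with
$$\nabla\varphi(v^*)=0,\qquad\varphi(v^*)=-\gamma(L,0).$$
Put
$$\bar x=(\psi_1(v^*),v^*,1,0),\qquad y=(\psi_0(v^*),v^*,0,w^*),$$
so that $d=y-\bar x=(\gamma(L,0),0,-1,w^*)$. Choose $w^*$ such that $w^L(d)=0$. As $L\to0$, we have $w^*\to0$ and $z^L(d)\to-1$. So $y\in\Omega$ and $c_5^L(d)<0$ for small $L$.

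We also have $v(d)=0$ and $\ell_{0,0}(d)=0$. By (12), $r^L(d)=0$. Hence $c_i^L(d)=0$ for $i\le4$, and (11) shows that $\bar x$ is not efficient.

*Step 4. This point is a limit of efficient points.* Put $v^k=v^*-(1/k,0,0)$ and $\eta^k=-v^k/2$. Since $\varphi(v^k)<\varphi(v^*)$, there is a small $\zeta_k>0$ with
$$\varphi(v^k)+\gamma(L,\zeta_k)<0.$$
The minimum of $\ell_{\eta^k,\zeta_k}$ on $\Omega_0$ is attained at $(\psi_0(v^k),v^k,0,0)$. By the last inequality, the value at $(\psi_1(v^k),v^k,1,0)$ is smaller. So the minimum on $\Omega$ is attained in $\Omega_1$, at the point
$$x^k=(\psi_1(\hat v^k),\hat v^k,1,0),$$
where $\hat v^k$ minimizes $\psi_1+\langle\eta^k,\cdot\rangle$ on $\Pi$.

All six weights of $\ell_{\eta^k,\zeta_k}$ are positive, so $x^k$ is efficient by (11). Since $\eta^k\to-v^*/2=-\nabla\psi_1(v^*)$ and $\psi_1$ is strictly convex, $\hat v^k\to v^*$. Thus $x^k\to\bar x$, and the efficient set is not closed.

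*Step 5. Larger $l$ and $n$.* For $l>2$, append to $F$ single-valued components equal to $c_5(x)$. For small tilts they decrease along $d$, so $\bar x$ remains nonefficient. The $c_i^L$ are independent for small $L$, so no feasible point other than $x^k$ is at least as good as $x^k$ in the first two components. Hence $x^k$ remains efficient.

For $n>6$, replace $\Omega$ by $\Omega\times[0,1]^{n-6}$, described by constraints as in Step 2, and add $(x_7+\dots+x_n)(1,\dots,1)$ to the objective. For small tilts, setting a positive new variable to zero improves the value strictly. The efficient set is therefore the previous one times $\{0\}$. □

We end with an example showing that affinity in Theorem 9(i) and (iii) cannot be weakened to convexity, even in one variable.

**Example 1** Let $A=\Omega=[0,2]$ and $C=\mathbb R^2_+$. Let $F(x)$ be the segment with endpoints
$$(-x/2,\ x/2)\quad\text{and}\quad(-x/2,\ x/2)+4(x-1,\ x-2).$$
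For $L=(L_1,L_2)^\top$ with $|L_1|,|L_2|<\frac12$, put
$$\kappa=1+L_2-L_1\in(0,2),\qquad\mu^*=(\tfrac12-L_1)/\kappa\in(0,1).$$
The support function of $F_L(x)$ at $(1-\mu,\mu)$ is
$$\kappa(\mu-\mu^*)x+4(x-1-\mu)_+,$$
which is convex in $x$.

For $0\le\mu<\mu^*$, its unique minimizer is $x=1+\mu$, so this point is efficient. At $x=0$ the support function vanishes for all $\mu\in[0,1]$. At $x=1+\mu^*$ it vanishes for $\mu=\mu^*$ and is positive otherwise, because $\kappa(1+\mu^*)<4$. So $1+\mu^*$ is not efficient, and the efficient set is nonclosed for all these tilts.

## 6 Conclusions

Under (H1) and (H2), almost every linear tilt makes a semi-infinite set optimization problem sequentially generalized well-posed when the feasible set has dimension at most five. From dimension six on, even generalized well-posedness can fail for all small tilts. Such a failure requires both a set-valued objective and a nonpolyhedral feasible set. Example 1 shows that convex objectives can fail already in one variable. We have not determined which smoothness assumptions on a nonaffine convex objective restore the almost-everywhere conclusion.

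## References

Arrow KJ, Barankin EW, Blackwell D (1953) Admissible points of convex sets. In: Contributions to the theory of games II. Princeton University Press, Princeton, pp 87–91

Bates SM (1993) Toward a precise smoothness hypothesis in Sard's theorem. Proc Amer Math Soc 117:279–283

Duy TQ, Long VST (2023) On global well-posedness of semi-infinite set optimization problems. Comput Appl Math 42

Ehrgott M, Ide J, Schöbel A (2014) Minmax robustness for multi-objective optimization problems. Eur J Oper Res 239:17–31

Ewald G, Larman DG, Rogers CA (1970) The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika 17:1–20

Federer H (1969) Geometric measure theory. Springer, Berlin

Fu JHG, Pokorný D, Rataj J (2017) Kinematic formulas for sets defined by differences of convex functions. Adv Math 311:796–832. arXiv:1505.03388

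Grinberg EL (1985) On the smoothness hypothesis in Sard's theorem. Amer Math Monthly 92:733–734

Han Y, Huang NJ (2017) Well-posedness and stability of solutions for set optimization problems. Optimization 66:17–33

Ioffe A, Lucchetti RE (2005) Typical convex program is very well posed. Math Program 104:483–499

Larman DG, Rogers CA (1971) Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body. Proc London Math Soc (3) 23:683–698

Macbeath AM (1952) A theorem on non-homogeneous lattices. Ann Math 56:269–293

Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. Duke Math J 29:341–346

Pavlica D, Zajíček L (2006) Morse–Sard theorem for d.c. functions and mappings on ℝ². Indiana Univ Math J 55:1195–1207

Pavlica D, Zajíček L (2007) On the directions of segments and r-dimensional balls on a convex surface. J Convex Anal 14:149–167

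Rocca M (2021) Genericity of well-posed vector optimization problems. arXiv:2106.00361

Todorov MI (1996) Kuratowski convergence of the efficient sets in the parametric linear vector semi-infinite optimization. Eur J Oper Res 94:610–617

Whitney H (1935) A function not constant on a connected set of critical points. Duke Math J 1:514–517

Zajíček L (1979) On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslovak Math J 29:340–348

Zalgaller VA (1972) On k-dimensional directions singular for a convex body in ℝⁿ (in Russian). Zap Nauchn Sem LOMI 27:67–72
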